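# On the Price of Stability beyond the Makespan in Packet Routing Games with FIFO

Claude

*Autonomous unpublished manuscript*

## Abstract

We study packet routing games with FIFO queues on linear multigraphs, where all packets start at time zero and choose uniformly fastest routes. Schmand, Schürenberg and Strehler placed the makespan prices of stability and anarchy of these games between $\frac{\mathrm e}{\mathrm e-1}$ and $2$, and asked about other objectives. We construct networks in which all equilibria come close to the worst possible arrival time for every player at once. With matching upper bounds, this determines three constants. For the sum of completion times, the prices of stability and anarchy both equal $\rho\approx1.5043$, the root of an explicit transcendental equation. In a single game, all but an arbitrarily small fraction of the players can lose any factor below $\mathrm e^{1/\mathrm e}\approx1.4447$ in every equilibrium, and this threshold is sharp. For the makespan, the known lower bound $\frac{\mathrm e}{\mathrm e-1}$ cannot be improved. The constant $\rho$ is also the exact total delay price of anarchy of Nash flows over time with constant inflow on linear multigraphs.

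## 1 Introduction

### 1.1 Motivation

The inefficiency of selfish routing over time is usually measured by the makespan, the arrival time of the last packet. For the packet routing games of Werth et al. [14], Schmand, Schürenberg and Strehler [11] obtained the first non-trivial bounds. For uniformly fastest route equilibria on linear multigraphs, they showed that the price of anarchy (PoA) is at most $2$ and that the price of stability (PoS) is at least $\frac{\mathrm e}{\mathrm e-1}$. They close by asking for tighter bounds and for the PoA under other social objectives.

The makespan says little about a typical player. In the lower bound instances of [11], the last player loses a factor of about $1.582$, but the average completion time grows only by $\mathrm e/2\approx1.359$. How much can selfishness cost on average, and how much can it cost almost everybody at once? We answer both questions exactly in the setting of [11], and we also close the gap for the makespan.

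### 1.2 Informal Model Description

A linear multigraph is a chain of layers, each of which is a bundle of parallel edges. Every edge has an integral transit time and a FIFO queue that releases one packet per time step. All players start at the first node at time zero and travel to the last node. In a *uniformly fastest route* (UFR) equilibrium, no player can reach any node sooner by changing her path.

A central planner would combine the short edges into short paths and the long edges into long paths. Packets on short paths then overtake packets on long ones. In an equilibrium nobody is ever overtaken, and our instances exploit this difference.

### 1.3 Related Literature

The atomic model goes back to Werth et al. [14]. UFR equilibria are due to Scarsini et al. [10], who study long-run latencies when players arrive in generations. Harks et al. [7] consider the total latency when priority lists take the place of FIFO.

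The closest work is [11]. Applied to every initial segment of the players, its upper bound also gives the bound $2$ for the sum of completion times. We know of no better bound for either objective that holds on all linear multigraphs. For two layers, a recent report by Senge [12, Section 10.2.1] states that the makespan PoA is exactly $7/5$.

More is known for non-atomic Nash flows over time, which were characterized by Koch and Skutella [8] and Cominetti et al. [3]. Bhaskar et al. [1] consider networks in which a quickest flow saturates all edges. There they prove the bounds $\frac{\mathrm e}{\mathrm e-1}$ for the makespan and $\frac{2\mathrm e}{\mathrm e-1}$ for the total delay, which is the integral of the arrival times. Correa et al. [4] derive the makespan bound $\frac{\mathrm e}{\mathrm e-1}$ from a monotonicity property that they verify on linear multigraphs, and Chen et al. [2] verify it on a larger class. Again by considering initial segments, $\frac{\mathrm e}{\mathrm e-1}$ bounds the total delay PoA on linear multigraphs. We are not aware of an earlier tight constant for this objective. Packet equilibria need not be Nash flows, so these upper bounds do not apply directly to the atomic game.

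Three of our ingredients have earlier sources. The graphs in Section 4 have the layout introduced in [11], with different transit times. Proposition 2 adapts the concatenation of rate-latency servers from network calculus [9]. Lemma 4 is an inequality of Hardy type [6], in that it compares a function with its running average.

### 1.4 Our Contribution

All our results on packets concern UFR equilibria on linear multigraphs with all players starting at time zero.

A linear multigraph whose narrowest layer has $k$ edges contains $k$ greedily chosen edge-disjoint paths, of lengths $p_1\le\dots\le p_k$. These lengths determine the optimum. We show that in every equilibrium, player $i$ arrives by time
$$\min_{1\le y\le k}\Big(p_y+\Big\lfloor\frac{i-1}{y}\Big\rfloor\Big).$$
Our main construction shows that this bound is best possible. For any integers $k\le p_1\le\dots\le p_k$, we give a network with these path lengths in which one equilibrium attains the bound for all players, and all equilibria are within $k-1$ of it (Theorem 4).

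Finding the worst instance for an objective thus becomes an extremal problem for a monotone function. We solve this problem in three cases. Let $\rho\approx1.5043$ be the unique solution in $(1,2)$ of
$$\sqrt{\rho-\tfrac14}\;\ln\frac{\rho}{(\rho-1)^2}+\arctan\sqrt{4\rho-1}=\pi. \tag{1}$$

| Measure of inefficiency | Exact supremum | Lower bound | Upper bound |
|---|---|---|---|
| Sum of completion times | $\rho\approx1.5043$ | Theorem 5 | Theorem 2 |
| Factor lost by all but a vanishing fraction of the players | $\mathrm e^{1/\mathrm e}\approx1.4447$ | Theorem 6 | Theorem 3 |
| Makespan | $\frac{\mathrm e}{\mathrm e-1}\approx1.5820$ | [11, Theorem 2] | Theorem 1 |

In each row, the lower bound holds for the best equilibrium and the upper bound for the worst.

Section 2 fixes notation and describes the optimum. Section 3 contains the upper bounds. Section 4 gives the constructions and transfers the constant $\rho$ to flows over time. Three proofs are deferred to the appendix.

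## 2 Preliminaries

A game $\Gamma$ consists of players $[n]=\{1,\dots,n\}$ and a linear multigraph with nodes $s=v_0,\dots,v_m=d$. Layer $j$ is a non-empty set of edges $e^j_1,e^j_2,\dots$ from $v_{j-1}$ to $v_j$, with integral transit times $1\le\tau(e^j_1)\le\tau(e^j_2)\le\cdots$. We write $\mathcal G$ for the class of these graphs. A *state* $S$ assigns an $s$–$d$ path to each player. We use the notation $x^+=\max\{x,0\}$.

**Network Loading:** All players are at $s$ at time $0$. On reaching a node, a player joins the queue of her next edge. Queues are ordered by time of entry and then by player index. At each integer time $t$, after all entries, every non-empty queue releases its first player. If the edge is $e$, she reaches its head at time $t+\tau(e)$. Let $a^i_v(S)$ be the arrival time of player $i$ at $v$, and let $C_i(S)=a^i_d(S)$ be her completion time.

**Social Objectives:** We consider the makespan $C(S)=\max_iC_i(S)$ and the sum of completion times $D(S)=\sum_iC_i(S)$.

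**Equilibria:** A state is a (UFR) *equilibrium* if no player can lower her arrival time at any node by changing only her own path. We use the following facts from [11, Section 2 and the proof of Lemma 1].

**Lemma 1** ([11]). *Every equilibrium $S$ satisfies $a^1_v(S)\le\dots\le a^n_v(S)$ at every node $v$. If the players choose in the order of their indices, and each takes in every layer an edge that is fastest given the earlier players, then the resulting state is an equilibrium.*

**Price of Anarchy and Price of Stability:** For an objective $F$, let $\mathrm{PoA}_F(\Gamma)$ and $\mathrm{PoS}_F(\Gamma)$ be the largest and the smallest value of $F$ at an equilibrium, divided by the minimum of $F$ over all states. Their suprema over all games on linear multigraphs are $\mathrm{PoA}_F(\mathcal G)$ and $\mathrm{PoS}_F(\mathcal G)$.

**Understanding an Optimal State:** Let $k$ be the smallest number of edges in a layer. For $y\in[k]$, let $p_y$ be the transit time of the path $P^y=(e^1_y,\dots,e^m_y)$. We call $(p_1,\dots,p_k)$ the *profile* of the graph. Note that $p_1\ge m$. For real $x\ge0$, define
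$$W(x)=\min_{y\in[k]}\Big(p_y+\frac xy\Big),\qquad B(x)=\min_{y\in[k]}\frac{p_1+\dots+p_y+x}{y}.$$
These functions will describe the worst equilibrium and the best state, respectively.

The function $B$ is the inverse of $\Lambda(t)=\sum_y(t-p_y)^+$ on $[p_1,\infty)$. Hence $B$ is increasing and concave, $B(0)=p_1$, and $B$ is linear between the points where it takes consecutive integer values. Its right derivative is $B'(z)=1/y$, where $y$ is the largest index with $p_y\le B(z)$. Using this index in the definition of $W$ gives
$$W(x)\le\lfloor B(z)\rfloor+xB'(z)\qquad\text{for all }x,z\ge0. \tag{2}$$

The next proposition is a special case of the theory of Ford and Fulkerson [5]; compare [11, Proposition 1]. Appendix A.1 contains a proof.

**Proposition 1.** *Let $C_i^*$ be the least integer $t$ with $\Lambda(t+1)\ge i$.*

1. *We have $\lfloor B(x)\rfloor=C_i^*$ for all $x\in[i-1,i)$.*
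2. *In every state, the $i$-th smallest completion time is at least $C_i^*$.*
3. *There is a state $S^*$ with $C_i(S^*)=C_i^*$ for all $i$.*

So $S^*$ is optimal for both objectives. By Lemma 1, no player is better off in any equilibrium than in $S^*$.

**Example:** Take two layers with transit times $(1,1)$ and $(1,3)$, and six players. The profile is $(2,4)$, and the completion times in $S^*$ are $2,3,4,4,5,5$. If ties in the second layer are broken in favor of the short edge, the equilibrium completion times are $2,3,4,5,6,6$. These are the values $\lfloor W(i-1)\rfloor$.

## 3 Upper Bounds on the Price of Anarchy

We first bound the arrival time of each player by $W$. The three upper bounds then follow by comparing $W$ with $B$. The starting point is that an edge cannot be idle while some player would gain by using it.

**Lemma 2.** *Let $S$ be an equilibrium and let $e$ be an edge of layer $j$. Suppose that $a^i_{v_{j-1}}(S)+\tau(e)\le t<a^i_{v_j}(S)$ for some player $i$ and some integer $t$. Then in $S$, some player arrives at $v_j$ via $e$ at time $t$.*

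*Proof.* Let $i$ use $e$ in layer $j$ and keep her other edges. No arrival time at $v_{j-1}$ changes. Since $S$ is an equilibrium, $i$ still reaches $v_j$ after time $t$. She is therefore in the queue of $e$ at time $t-\tau(e)$, and a player ahead of her is released at that time. The release times of the players ahead of her do not depend on her presence, so they are the same in $S$. ∎

**Proposition 2.** *Every equilibrium $S$ satisfies, for all $i\in[n]$,*
$$C_i(S)\le\min_{y\in[k]}\Big(p_y+\Big\lfloor\frac{i-1}y\Big\rfloor\Big)=\lfloor W(i-1)\rfloor.$$
*If $m=1$, then $C_i(S)=C_i^*$.*

*Proof.* Fix $y$ and put $\alpha_j=\tau(e^1_y)+\dots+\tau(e^j_y)$. We claim that for all integers $0\le j\le m$ and $r\ge0$, at least $\min\{n,yr\}$ players reach $v_j$ by time $\alpha_j+r-1$. This is clear if $j=0$ or $r=0$.

Let $j,r\ge1$ and $t=\alpha_j+r-1$. By the claim for $(j-1,r)$, at least $\min\{n,yr\}$ players reach $v_{j-1}$ by time $t-\tau(e^j_y)$. If all of them reach $v_j$ by time $t$, we are done. Otherwise, by Lemma 2, each of $e^j_1,\dots,e^j_y$ delivers a player at time exactly $t$. Adding these $y$ players to those given by the claim for $(j,r-1)$ completes the induction.

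Now take $j=m$ and $r=\lceil i/y\rceil$. By Lemma 1, $C_i(S)\le p_y+\lceil i/y\rceil-1=p_y+\lfloor(i-1)/y\rfloor$.

Finally, let $m=1$ and $t=C_i(S)-1$. By Lemma 2, every edge $e$ delivers a player at each of the times $\tau(e),\dots,t$. These $\Lambda(t+1)$ players have smaller indices than $i$, so $\Lambda(t+1)<i$. This means $C_i^*\ge t+1=C_i(S)$, and the reverse inequality holds in every equilibrium. ∎

Our first consequence is the discrete counterpart of the bound of Correa et al. [4]. It holds without an additive rounding term.

**Theorem 1.** *Every equilibrium $S$ on a linear multigraph satisfies $C_i(S)<\frac{\mathrm e}{\mathrm e-1}C_i^*$ for all $i$. Together with [11, Theorem 2], this gives $\mathrm{PoS}_C(\mathcal G)=\mathrm{PoA}_C(\mathcal G)=\frac{\mathrm e}{\mathrm e-1}$.*

*Proof.* Write $A=C_i(S)$ and $T=C_i^*$. We may assume $A>T$. Then $m\ge2$, and so $p_1\ge2$.

For an integer $t\in[p_1,T]$, let $y_t$ be the largest index with $p_{y_t}\le t$. Proposition 2 gives $A\le t+(i-1)/y_t$, that is, $y_t\le(i-1)/(A-t)$. Therefore
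$$i\le\Lambda(T+1)=\sum_{t=p_1}^Ty_t\le(i-1)\sum_{h=A-T}^{A-2}\frac1h .$$
By convexity, $\frac1h\le\ln\frac{h+1/2}{h-1/2}$. It follows that $1<\ln\frac{A-3/2}{A-T-1/2}$, which rearranges to
$$(\mathrm e-1)A<\mathrm eT+\frac{\mathrm e-3}2<\mathrm eT. \qquad ∎$$

For the sum of completion times, we must decide which $z$ to pair with each $x$ in (2). The best pairing follows a solution of a linear differential equation of second order. With $\rho$ as in (1), set
$$\omega=\sqrt{\rho-\tfrac14},\qquad L=\ln\frac{\rho}{(\rho-1)^2},$$
$$X(\sigma)=\frac{\rho-1}{\omega}\,\mathrm e^{\sigma/2}\sin(\omega\sigma),\qquad Z(\sigma)=\int_0^\sigma X(r)\,dr .$$

**Lemma 3.** *Equation (1) has exactly one solution in $(1,2)$, and it lies in $(1.5,1.505)$. Both $X$ and $Z$ are increasing bijections from $[0,L]$ to $[0,1]$. Every Lipschitz function $g$ on $[0,L]$ with $g(0)=0$ satisfies*
$$\int_0^L(g+g')\,X'\,d\sigma=\rho\int_0^Lg\,X\,d\sigma. \tag{3}$$

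The proof is a direct calculation, given in Appendix A.2. We state the resulting inequality for general functions, since we will also use it for flows over time.

**Lemma 4.** *Let $n>0$. Let $B$ be continuous, increasing and piecewise linear on $[0,n]$, and let $W$ be continuous on $[0,n]$. If $W(x)\le B(z)+xB'(z)$ for all $x\in[0,n]$ and $z\in[0,n)$, then*
$$\int_0^nW(x)\,dx\le\rho\int_0^nB(z)\,dz-(\rho-1)\,nB(0).$$

*Proof.* Put $g(\sigma)=B(nZ(\sigma))-B(0)$. At all but finitely many points, $g'=nX\cdot B'(nZ)$. The hypothesis with $x=nX$ and $z=nZ$ then reads $W(nX)-B(0)\le g+g'$. Substitute $x=nX(\sigma)$, apply (3), and substitute $z=nZ(\sigma)$:
$$\int_0^n\big(W(x)-B(0)\big)dx\le n\int_0^L(g+g')X'\,d\sigma=\rho n\int_0^LgX\,d\sigma=\rho\int_0^n\big(B(z)-B(0)\big)dz. \qquad ∎$$

**Theorem 2.** $\mathrm{PoA}_D(\mathcal G)\le\rho$.

*Proof.* Let $S$ be an equilibrium. By Proposition 2, we may assume $m\ge2$, so $B(0)=p_1\ge2$. The same proposition gives $D(S)\le\int_0^nW$.

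By Proposition 1, $D(S^*)=\int_0^n\lfloor B\rfloor$. On each maximal interval where $\lfloor B\rfloor$ is constant, the fractional part of $B$ grows linearly from $0$. Its average over $[0,n]$ is thus at most $1/2$, and so $\int_0^nB\le D(S^*)+n/2$. Now (2) and Lemma 4 yield
$$D(S)\le\rho\Big(D(S^*)+\frac n2\Big)-2(\rho-1)n\le\rho\,D(S^*),$$
where the last step uses $\rho\ge4/3$. ∎

We turn to losses that almost all players share. Call an equilibrium $S$ *$(\gamma,\eta)$-improvable* if there is a state $S'$ with $C_i(S')\le C_i(S)/\gamma$ for all but at most $\eta n$ players. The state $S'$ may reorder the players, and it may treat the exceptional ones arbitrarily badly.

**Theorem 3.** *Let $r\ge2$ be an integer. If an equilibrium on a linear multigraph is $(\gamma,9^{-r})$-improvable, then*
$$\gamma\le\frac{r+1}{r-1}\exp\Big(\frac1{\mathrm e}+\frac1{2r}\Big).$$
*This bound tends to $\mathrm e^{1/\mathrm e}$ as $r\to\infty$.*

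*Proof.* Let $S$ be the equilibrium, put $\eta=9^{-r}$, and assume $\gamma>1$. Take $x\in[\eta n,n)$ and $i=\lfloor x\rfloor+1$. At least $i-\lfloor\eta n\rfloor\ge1$ of the players $1,\dots,i$ are not exceptional. By Lemma 1, they all finish in $S'$ by time $C_i(S)/\gamma$. Propositions 1 and 2 therefore give
$$\lfloor W(x)\rfloor\ge C_i(S)\ge\gamma\,C^*_{i-\lfloor\eta n\rfloor}\ge\gamma\lfloor B(x-\eta n)\rfloor. \tag{4}$$

We first show that rounding has little effect. We claim that $\lfloor B(3z)\rfloor>\lfloor B(z)\rfloor$ whenever $\eta n\le z<n/2$. Suppose instead that both sides equal $t$. By concavity, $2zB'(3z)\le B(3z)-B(z)<1$. Then (2) gives $W(z+\eta n)\le W(2z)<t+1$, which contradicts (4) at $x=z+\eta n$.

Applying the claim $r$ times, starting at $z=\eta n$, shows that $B(3^{-r}n)\ge r+1$. For $x\in[3^{-r}n,n)$ we have $x-\eta n\ge(1-3^{-r})x$. So (4) and the concavity of $B$ give
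$$W(x)\ge\gamma\big((1-3^{-r})B(x)-1\big)\ge\gamma\,\frac{r-1}{r+1}\,B(x). \tag{5}$$

Next, we average on a logarithmic scale. Put $\beta(\sigma)=\ln B(\mathrm e^\sigma)$. Since $B$ is positive, increasing and concave, $0\le\beta'\le1$. Hence
$$\Phi(\sigma)=\int_\sigma^{\sigma+1}\beta(u)\,du-\beta(\sigma)$$
takes values in $[0,1/2]$. We use (2) with $z=\mathrm e^\sigma$ and $x=\mathrm e^{\sigma+1}$, and then the inequality $\mathrm e\xi\le\mathrm e^\xi$ with $\xi=\beta'(\sigma)+1/\mathrm e$:
$$W(\mathrm e^{\sigma+1})\le B(\mathrm e^\sigma)\big(1+\mathrm e\beta'(\sigma)\big)\le\exp\big(\beta(\sigma)+\beta'(\sigma)+1/\mathrm e\big).$$
Thus, for almost every $\sigma$,
$$\ln\frac{W(\mathrm e^{\sigma+1})}{B(\mathrm e^{\sigma+1})}\le\frac1{\mathrm e}-\Phi'(\sigma).$$
Average this over all $\sigma$ with $\mathrm e^{\sigma+1}\in[3^{-r}n,n)$. These form an interval of length $r\ln3>r$, so the right-hand side has average at most $\frac1{\mathrm e}+\frac1{2r}$. Comparing with (5) proves the theorem. ∎

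## 4 Lower Bounds on the Price of Stability

### 4.1 Constructing Bad Instances

Given integers $k\le p_1\le\dots\le p_k$, we define a linear multigraph with $k$ layers, called the *funnel* of $(p_1,\dots,p_k)$. It is convenient to count its layers backwards: *stage* $y$ is layer $k-y+1$. Players traverse the stages in the order $k,k-1,\dots,1$.

- Stage $k$ has $k$ *standard* edges of transit time $p_1-k+1$.
- Stage $y<k$ has $y$ *standard* edges of transit time $1$, and $k-y$ *special* edges of transit time $1+p_{y+1}-p_y$.

The path $P^y$ uses a special edge exactly in the stages $1,\dots,y-1$. Its length is therefore $p_y$, so the funnel has the prescribed profile. The example in Section 2 is the funnel of $(2,4)$.

In [11], the special edges are so long that no equilibrium uses them. Here they may be used, and different stages overflow at different times. This is what allows us to control all arrival times at once.

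**Theorem 4.** *Consider the funnel of $(p_1,\dots,p_k)$ with any number of players.*

1. *Every equilibrium $S$ satisfies $C_i(S)\ge\lfloor W(i-1)\rfloor-(k-1)\ge W(i)-k$ for all $i$.*
2. *Some equilibrium $\hat S$ satisfies $C_i(\hat S)=\lfloor W(i-1)\rfloor$ for all $i$.*

*Proof.* Let $\hat S$ be a sequential equilibrium as in Lemma 1, with ties broken in favor of standard edges. We treat both parts together. Put $\lambda=1$ when considering an arbitrary equilibrium, and $\lambda=0$ when considering $\hat S$. Let $a^i_y$ be the time at which player $i$ completes stage $y$, and define
$$\psi_y(i)=p_1-y+1+\min_{y\le y'\le k}\Big(p_{y'}-p_y+\Big\lfloor\frac{i-1}{y'}\Big\rfloor\Big).$$
The definition gives three inequalities, the second for $y<k$ and the third for $h\le i$:
$$\psi_y(i)\le p_1-y+1+\Big\lfloor\frac{i-1}y\Big\rfloor, \tag{6}$$
$$\psi_y(i)\le\psi_{y+1}(i)+1+p_{y+1}-p_y, \tag{7}$$
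$$\psi_y(i)\le\psi_y(h)+\Big\lceil\frac{i-h}y\Big\rceil. \tag{8}$$
We prove by downward induction on $y$ that $a^i_y\ge\psi_y(i)-\lambda(k-y)$ for all $i$.

*Case 1: none of the players $1,\dots,i$ takes a special edge in stage $y$.* This includes the base case $y=k$. By Lemma 1, these $i$ players all complete the stage by time $a^i_y$. They use only $y$ edges, and nobody completes the stage before time $p_1-y+1$. Hence $a_y^i\ge p_1-y+1+\lfloor(i-1)/y\rfloor$, and (6) gives the claim.

*Case 2: some player among $1,\dots,i$ takes a special edge in stage $y$.* Let $h$ be the last such player. By the induction hypothesis and (7),
$$a^h_y\ge a^h_{y+1}+1+p_{y+1}-p_y\ge\psi_y(h)-\lambda(k-y-1).$$
The players $h+1,\dots,i$ use the $y$ standard edges. By Lemma 1, they complete the stage during $[a^h_y,a^i_y]$.

In $\hat S$, they even complete it during $[a^h_y+1,a^i_y]$. Indeed, $h$ chose a special edge only because every standard edge was strictly slower for her, and a later player cannot do better on a standard edge than $h$ could have done.

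In both situations, $a^i_y\ge a^h_y-\lambda+\lceil(i-h)/y\rceil$. Together with (8), this gives the claim.

For $y=1$ we have $\psi_1(i)=\lfloor W(i-1)\rfloor$. This proves the first inequality of part 1 and, with Proposition 2, part 2. The second inequality of part 1 follows from $i/y\le\lfloor(i-1)/y\rfloor+1$. ∎

To make the error $k$ negligible, we stretch time by the factor $k^2$. A *shape* is a continuous non-decreasing function $f\colon[0,1]\to\mathbb R_{\ge0}$. Let $\Gamma_k(f)$ be the game with $n=k^3$ players on the funnel with profile
$$p_y=k+\lceil k^2f(y/k)\rceil .$$
The counterparts of $W$ and $B$ for a shape are
$$w(x)=\inf_{0<u\le1}\Big(f(u)+\frac xu\Big),\qquad b(x)=\inf_{0<u\le1}\frac1u\Big(x+\int_0^uf(v)\,dv\Big).$$

**Lemma 5.** *For every shape $f$ there is a sequence $\varepsilon_k\to0$ such that in $\Gamma_k(f)$, for all $x\in[0,1]$,*
$$W(nx)-k\ge k^2w(x)\qquad\text{and}\qquad B(nx)\le k^2\big(b(x)+\varepsilon_k\big).$$
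*In particular, $C_i^*\le k^2(b(i/n)+\varepsilon_k)$, and $C_i(S)\ge k^2w(i/n)$ in every equilibrium $S$.*

*Proof.* For the first inequality, take $u=y/k$ for each $y\in[k]$.

For the second, let $\delta_k$ be the largest increase of $f$ over an interval of length at most $2/k$. Then $\delta_k\to0$. Given $u\in(0,1]$, put $y=\lceil uk\rceil$. For $v\in(0,1]$ we have $\lceil vy\rceil/k\le vu+2/k$, so
$$\frac1y\sum_{h=1}^yf\Big(\frac hk\Big)=\int_0^1f\Big(\frac{\lceil vy\rceil}k\Big)dv\le\int_0^1f(vu)\,dv+\delta_k=\frac1u\int_0^uf(v)\,dv+\delta_k.$$
Also $nx/y\le k^2x/u$. The second inequality thus holds with $\varepsilon_k=\delta_k+(k+1)/k^2$. The last sentence follows from Proposition 1 and Theorem 4. ∎

The instances of [11] have the limiting shape $f(u)=(\mathrm e-1/u)^+$. For this shape, $w(x)=\mathrm ex$ and $b(x)=\mathrm e(1-\mathrm e^{-x})$ on $[0,1]$. The makespan ratio is $w(1)/b(1)=\frac{\mathrm e}{\mathrm e-1}$, but the ratio of the integrals is only $\mathrm e/2$. The worst case for the sum needs a different shape, which we obtain by forcing equality in Lemma 4.

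**Theorem 5.** *There is a shape $f$ with $\lim_{k\to\infty}\mathrm{PoS}_D(\Gamma_k(f))=\rho$. Consequently,*
$$\mathrm{PoS}_D(\mathcal G)=\mathrm{PoA}_D(\mathcal G)=\rho.$$

*Proof.* For $\sigma\in[0,L]$, let
$$g(\sigma)=\int_0^\sigma X(r)\,\mathrm e^{-r}dr=\frac{\rho-1}{\rho}\Big(1-\mathrm e^{-\sigma/2}\Big(\cos\omega\sigma+\frac{\sin\omega\sigma}{2\omega}\Big)\Big).$$
Define
$$f(u)=\begin{cases}0,&0\le u\le\mathrm e^{-L},\\ \mathrm e^L\,g(L+\ln u),&\mathrm e^{-L}\le u\le1.\end{cases}$$
Since $g(0)=0$ and $X\ge0$ on $[0,L]$, this is a shape.

We first compute $w$ at $x=X(\sigma)$. No $u<\mathrm e^{-L}$ gives a smaller value than $u=\mathrm e^{-L}$. For $u=\mathrm e^{r-L}$ with $r\in[0,L]$,
$$f(u)+\frac xu=\mathrm e^L\big(g(r)+X(\sigma)\mathrm e^{-r}\big).$$
The derivative of this expression in $r$ is $\mathrm e^{L-r}(X(r)-X(\sigma))$. As $X$ is increasing, the minimum is attained at $r=\sigma$. Hence
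$$w(X(\sigma))=\mathrm e^L\big(g(\sigma)+g'(\sigma)\big).$$

Next, we bound $b$ at $x=Z(\sigma)$ by choosing $u=\mathrm e^{\sigma-L}$. Integration by parts gives
$$\int_0^uf(v)\,dv=\int_0^\sigma\mathrm e^rg(r)\,dr=\mathrm e^\sigma g(\sigma)-Z(\sigma),$$
and so $b(Z(\sigma))\le\mathrm e^Lg(\sigma)$. By (3),
$$\int_0^1w(x)\,dx=\mathrm e^L\int_0^L(g+g')X'\,d\sigma=\rho\,\mathrm e^L\int_0^LgX\,d\sigma\ge\rho\int_0^1b(x)\,dx. \tag{9}$$

The function $w$ is non-decreasing. By Lemma 5, every equilibrium $S$ of $\Gamma_k(f)$ therefore satisfies
$$D(S)\ge k^2n\int_0^1w,\qquad\text{whereas}\qquad D(S^*)\le\int_0^nB\le k^2n\Big(\int_0^1b+\varepsilon_k\Big).$$
Since $b(x)\ge x$, the integral of $b$ is positive. Thus (9) gives $\liminf_k\mathrm{PoS}_D(\Gamma_k(f))\ge\rho$, and Theorem 2 gives the matching upper bound. ∎

A power function as the shape spreads the loss evenly over the players.

**Theorem 6.** *For all $\gamma<\mathrm e^{1/\mathrm e}$ and $\eta\in(0,1)$, there is a game on a linear multigraph in which every equilibrium $S$ satisfies $C_i(S)\ge\gamma\,C_i(S^*)$ for all $i>\eta n$.*

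*Proof.* Let $c=\frac{\mathrm e}{\mathrm e-1}$ and $f(u)=c\,u^{\mathrm e-1}$, and fix $x\in(0,1]$. The function $f(u)+x/u$ is minimized at $u=(x/\mathrm e)^{1/\mathrm e}$. In the definition of $b$, we choose $u=x^{1/\mathrm e}$. This gives
$$w(x)=\mathrm e^{1/\mathrm e}\,c\,x^{1-1/\mathrm e}\qquad\text{and}\qquad b(x)\le c\,x^{1-1/\mathrm e}.$$
By Lemma 5, in every equilibrium of $\Gamma_k(f)$, each player $i>\eta n$ satisfies
$$\frac{C_i(S)}{C_i^*}\ge\frac{\mathrm e^{1/\mathrm e}}{1+\varepsilon_k/(c\,\eta^{1-1/\mathrm e})}.$$
The right-hand side exceeds $\gamma$ for large $k$. ∎

By Theorem 3, the constant $\mathrm e^{1/\mathrm e}$ cannot be increased. Theorem 6 also gives a lower bound for every $\ell_q$-norm of the completion times with $1\le q<\infty$. The players $i>\eta n$ contribute at least a $(1-\eta)$-fraction of $\sum_i(C_i^*)^q$. Letting $\eta\to0$, and using Theorem 1 for the upper bound, we obtain
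$$\mathrm e^{1/\mathrm e}\le\mathrm{PoS}_{\ell_q}(\mathcal G)\le\mathrm{PoA}_{\ell_q}(\mathcal G)\le\frac{\mathrm e}{\mathrm e-1}.$$

### 4.2 Implications for Flows over Time

In the fluid model, a given mass of flow enters $s$ at a constant rate, and capacities and transit times are real numbers. Following Bhaskar et al. [1], the *total delay* of a flow is the integral of the arrival times at $d$. Both halves of our argument carry over to this model. Appendix A.3 contains the definitions and the proof.

**Proposition 3.** *The total delay price of anarchy of Nash flows over time with constant inflow rate on linear multigraphs is exactly $\rho$.*

## 5 Conclusion

For UFR equilibria on linear multigraphs, the profile of the graph gives a bound on the arrival time of every player. Funnels attain all these bounds at once. This yields the exact constants $\rho$ for the sum of completion times, $\mathrm e^{1/\mathrm e}$ for the loss shared by almost all players, and $\frac{\mathrm e}{\mathrm e-1}$ for the makespan. In none of the three cases does the worst-case ratio improve if one may select the best equilibrium.

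We have not determined the exact constants for the $\ell_q$-norms with $1<q<\infty$. Our extremal instances also have a growing number of layers, so it is natural to ask for the exact value of $\mathrm{PoS}_D$ when the number of layers is fixed.

## A Appendix

### A.1 Omitted Proof of Section 2

*Proof of Proposition 1.* For part 1, let $t$ be an integer and $x\in[i-1,i)$. Then $\lfloor B(x)\rfloor\le t$ holds if and only if $\Lambda(t+1)>x$. Since $\Lambda(t+1)$ is an integer, this is equivalent to $\Lambda(t+1)\ge i$.

For part 2, we show that in any state at most $\Lambda(t+1)$ players finish by the integer time $t$. This is clear for $t<p_1$. Otherwise, let $y$ be the largest index with $p_y\le t$, and give missing edges the transit time $\infty$. We can choose integers $\theta_j$ with
$$\tau(e^j_y)\le\theta_j\le\tau(e^j_{y+1})\qquad\text{and}\qquad\theta_1+\dots+\theta_m=t+1.$$
Put $\Theta_j=\theta_1+\dots+\theta_j$ and $\Theta_0=0$.

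For each player who finishes by time $t$, there is a layer $j$ that she enters at time $\Theta_{j-1}$ or later and completes before time $\Theta_j$. If she uses the edge $e$ there, she is released during $[\Theta_{j-1},\Theta_j-\tau(e))$. At most $(\theta_j-\tau(e))^+$ players are released from $e$ in this interval. Summing over all edges gives
$$\sum_{j=1}^m\sum_{h=1}^y\big(\theta_j-\tau(e_h^j)\big)=\sum_{h=1}^y(t+1-p_h)=\Lambda(t+1).$$

For part 3, sort the pairs $(y,r)\in[k]\times\mathbb Z_{\ge0}$ by the value $p_y+r$. Exactly $\Lambda(t+1)$ pairs have value at most $t$, so the $i$-th pair has value $C_i^*$. If this pair is $(y,r)$, send player $i$ along $P^y$. The paths are edge-disjoint, so she waits $r$ steps in the first layer and nowhere else. She therefore arrives at time $p_y+r=C_i^*$. ∎

### A.2 Omitted Proof of Section 3

*Proof of Lemma 3.* Let $H(r)$ be the left-hand side of (1) with $r$ in place of $\rho$. For $r\in(1,2)$,
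$$2\sqrt{r-\tfrac14}\;H'(r)=\ln\frac{r}{(r-1)^2}-2-\frac3{r-1}<0,$$
because $\ln r<1$ and $\ln\frac1{r-1}<\frac1{r-1}$. Moreover, $H(1.5)>3.15$ and $H(1.505)<3.14$. This proves the first statement.

Let $\varphi=\arctan(2\omega)$. Then $\sin\varphi=\omega/\sqrt\rho$ and $\cos\varphi=1/(2\sqrt\rho)$, and (1) says that $\omega L+\varphi=\pi$. Differentiation gives
$$X'(\sigma)=\frac{(\rho-1)\sqrt\rho}{\omega}\,\mathrm e^{\sigma/2}\sin(\omega\sigma+\varphi).$$
Hence $X'>0$ on $[0,L)$, with $X'(0)=\rho-1$ and $X'(L)=0$. Also $X(0)=0$ and
$$X(L)=\frac{\rho-1}{\omega}\cdot\frac{\sqrt\rho}{\rho-1}\cdot\sin\varphi=1.$$

The function $X$ solves $X''-X'+\rho X=0$. Integrating this equation from $0$ gives
$$X'+1-X=\rho\,(1-Z). \tag{10}$$
At $\sigma=L$, it follows that $Z(L)=1$. Since $Z'=X>0$ on $(0,L]$, both functions are increasing bijections onto $[0,1]$.

Finally, let $g(0)=0$. Since $X(L)=Z(L)=1$, integration by parts gives
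$$\int_0^LgX'\,d\sigma=\int_0^Lg'\,(1-X)\,d\sigma\qquad\text{and}\qquad\int_0^LgX\,d\sigma=\int_0^Lg'\,(1-Z)\,d\sigma.$$
Multiplying (10) by $g'$ and integrating now yields (3). ∎

### A.3 Basic Notation for Flows over Time and Omitted Proof of Section 4.2

Each edge $e$ has a capacity $\nu_e>0$ and a transit time $\tau(e)\ge0$. The particles $x\in[0,n]$ enter $s$ at the times $x/\mu$, where $\mu>0$ is the inflow rate. In a Nash flow over time, let $\ell_v(x)$ be the earliest time at which particle $x$ can reach $v$. The total delay is $\int_0^n\ell_d(x)\,dx$.

We use the following standard facts [3, 8].

- Nash flows exist. Their labels $\ell_v$ are absolutely continuous and non-decreasing, and $\ell_v(0)$ is the shortest transit time from $s$ to $v$.
- An edge $e=(v,v')$ is active for particle $x$ if and only if $\ell_{v'}(x)-\ell_v(x)\ge\tau(e)$. It has a queue if and only if this inequality is strict.
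- For almost every $x$, the derivatives of the cumulative edge flows with respect to $x$ form a static $s$–$d$ flow of value $1$ on the active edges. Its value on $e=(v,v')$ is at most $\nu_e\ell'_{v'}(x)$, with equality if $e$ has a queue.

Consider a layer from $v$ to $v'$ and write $\Delta=\ell_{v'}(x)-\ell_v(x)$. Summing over the edges of this layer gives, for almost every $x$,
$$\ell'_{v'}(x)\sum_{e:\,\tau(e)<\Delta}\nu_e\;\le\;1\;\le\;\ell'_{v'}(x)\sum_{e:\,\tau(e)\le\Delta}\nu_e. \tag{11}$$

Let $K$ be the minimum of $\mu$ and the total capacities of the layers. For $y\in(0,K]$, let $\theta_j(y)$ be the least $\theta$ such that the edges of layer $j$ with $\tau(e)\le\theta$ have total capacity at least $y$. Put $p(y)=\sum_j\theta_j(y)$, which is a left-continuous non-decreasing step function.

A cheapest static flow of value $y$ has cost $\int_0^yp$. By the theory of temporally repeated flows, the largest mass that can be delivered by time $t$ is therefore $\Lambda(t)=\int_0^K(t-p(y))^+dy$. An earliest arrival flow attains this for all $t$ at once, until the mass is exhausted [5, 13]. The optimal total delay is thus $\int_0^nB$, where $B$ is the inverse of $\Lambda$ on $[\ell_d(0),\infty)$.

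*Proof of Proposition 3.* We use the following principle twice. If an absolutely continuous function is non-positive at $0$, and its derivative is non-positive at almost every point where the function is positive, then it stays non-positive.

For the upper bound, fix $y\in(0,K]$. We show by induction on $j$ that
$$\ell_{v_j}(x)\le\theta_1(y)+\dots+\theta_j(y)+x/y.$$
This holds for $j=0$ because $y\le\mu$. For $j\ge1$, it holds at $x=0$. Wherever it fails, the induction hypothesis gives $\Delta>\theta_j(y)$ in layer $j$. The left inequality of (11) then gives $\ell'_{v_j}\le1/y$ almost everywhere on that set, and the principle completes the induction.

Given $z$, let $y$ be maximal with $p(y)\le B(z)$. Then $B'(z)=1/y$, so $\ell_d(x)\le B(z)+xB'(z)$. Lemma 4 now shows that the total delay is at most $\rho\int_0^nB$.

For the lower bound, take the funnel of $\Gamma_k(f)$ with the shape $f$ from Theorem 5. Choose $k$ so large that $f(1/k)=0$, and hence $p_1=k$. Give all edges capacity $1$, replace stage $k$ by the inflow rate $\mu=k$, and send the mass $n=k^3$. From here on, $W$ and $B$ refer to the packet game $\Gamma_k(f)$.

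Let $\ell_y$ be the label at the end of stage $y$, with $\ell_k(x)=x/k$. Define
$$\phi_y(x)=\min_{y\le y'\le k}\Big(p_{y'}-p_y+\frac x{y'}\Big).$$
We show by downward induction that $\ell_y\ge\phi_y$. This is clear for $y=k$. For $y<k$, it holds at $x=0$ because $\phi_y(0)=0$. Wherever $\ell_y<\phi_y$, we have
$$\ell_y<p_{y+1}-p_y+\phi_{y+1}\le p_{y+1}-p_y+\ell_{y+1},$$
so no special edge of stage $y$ is active. The right inequality of (11) then gives $\ell_y'\ge1/y\ge\phi_y'$ almost everywhere on that set, and the principle applies again.

We conclude that $\ell_d\ge\phi_1=W-k$. The paths of the fluid instance are shorter than those of the packet game, so its optimal total delay is at most $\int_0^nB$. By Lemma 5, the ratio of the two total delays is at least
$$\frac{\int_0^1w}{\int_0^1b+\varepsilon_k}.$$
By (9), the limit of this expression as $k\to\infty$ is at least $\rho$. ∎
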